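\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}
\newtheorem{model}{Model}

\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\varepsilon_{\min}}
\newcommand{\erfn}{\widehat{\varepsilon}_{\mathrm{rfn}}}
\newcommand{\eopt}{\widehat{\varepsilon}_{\mathrm{opt}}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\FM}{\mathcal{F}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\bP}{\bm{P}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Optimality for Watermark Proportion Estimation}
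\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wen, He, Wu, Long and Su showed that the proportion of watermarked content in a hybrid AI-human text is estimated optimally by the fixed point of a reweighted moment equation. Their proof shows that a random operator is a contraction, using uniform martingale concentration for its derivative. We give a short proof that needs neither contraction nor concentration inequalities. The fixed point maximizes a concave working likelihood, and the first-order condition bounds its error by the fluctuations of three sample averages. Second moments then suffice. The resulting bound is explicit, holds for every sample size, has leading constant one, and requires no boundedness or inverse-moment condition on the density ratio. We also derive the matching minimax lower bounds, with the constant originally stated, from one integration by parts.
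\end{abstract}

\section{Introduction}\label{sec:intro}

A text watermark ties the tokens produced by a large language model (LLM) to pseudorandom numbers that a verifier can recompute \citep{aaronson,kirchenbauer,kuditipudi}. Once a person edits the text, this dependence survives at only some positions. The verifier may then want to know what fraction $\eps$ of the positions still carry it.

\citet{li} treat $\eps$ as the weight in a time-varying mixture of pivotal statistics. Their main theorem \citep[Theorem~4.2]{li} bounds the mean absolute error (MAE) of two estimators: a threshold estimator $\erfn(\delta)$, and an estimator $\eopt$ defined as the fixed point of a random operator on $[\emin,1-\emin]$. In the notation recalled in Sections~\ref{sec:methods} and~\ref{sec:theory}, it states that $\sigma_n^\star\ge\tau_n^\star$ and
\begin{align}
\EB|\erfn(\delta)-\eps|&\le \frac{\sigma_n^\star}{\sqrt n}+o_g(1),\label{eq:old-rfn}\\
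\EB|\eopt-\eps|&\lesssim \frac{\tau_n^\star+o(1)}{\sqrt n}+o_g(1)+\emin\one\{\eps\notin[\emin,1-\emin]\}.\label{eq:old-opt}
\end{align}
The term $o_g(1)$ vanishes with the error $\Delta_g$ made in estimating a density ratio $g$. The bound \eqref{eq:old-opt} assumes that $g$ is nonconstant and bounded, that $g^{-2}$ is integrable under the null, and that $\emin$ is a small constant or $\log n/\sqrt n$. Minimax lower bounds \citep[Theorem~4.5]{li} show that the leading terms are optimal up to a universal factor.

Most of the work lies in \eqref{eq:old-opt}. Its proof \citep[Appendices~A.6--A.7]{li} differentiates the operator, bounds the predictive mean of the derivative, and controls the fluctuation of the derivative uniformly over a net. It uses Freedman's inequality when the inverse moment is finite and the Azuma--Hoeffding inequality when it is not. We show that all of these steps can be omitted.

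\subsection{Our Contributions}

We keep the model and the estimators of \citep{li}, and our proofs use none of its lemmas.

\medskip
\noindent\textbf{A likelihood form of the estimator}: The operator is a projected Fisher scoring step for a concave working likelihood (Lemma~\ref{lem:score}). Existence and uniqueness of the fixed point are therefore deterministic facts.

\medskip
\noindent\textbf{An elementary proof of the main theorem}: The first-order condition and two pointwise inequalities bound the error of $\eopt$ through the sample averages of three nonrandom functions. This gives a finite-sample inequality (Theorem~\ref{thm:upper}) that implies \eqref{eq:old-opt} without the boundedness and inverse-moment assumptions.

\medskip
\noindent\textbf{Lower bounds with the stated constant}: The lower bounds in \citep{li} are stated with the constant $1/\sqrt2$, whereas the two-point calculation given for them evaluates to $1/(4\sqrt2)$. We prove them with $1/\sqrt2$ (Theorem~\ref{thm:lower}).

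\subsection{Related Work}

The closest work is \citep{li}, which contains the only proof of \eqref{eq:old-opt} that we know. We retain its decomposition of a sample average into a martingale and a calibration error, its treatment of $\erfn(\delta)$, and its reduction of the lower bounds to independent observations. Subsequent papers address other questions, including estimation without watermarked reference data \citep{chai}, simultaneous confidence bounds over passages \citep{he}, and prevalence in a corpus \citep{ye}.

Estimating the weight of a mixture with known components is a classical problem \citep{boes}. Maximum likelihood for this problem has been studied under the name of label shift or prior probability shift; see \citep{tasche} for its efficiency and \citep{lecestre} for its robustness. It has also been used to measure AI-modified content \citep{liang}. Our algebra comes from empirical likelihood. The score equation has the same form as the equation for the Lagrange multiplier in \citet{owen}, and the way we rearrange it and bound its denominator is Owen's. We add a second, cruder bound, which turns that argument into a bound in expectation under dependence and miscalibration.

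The lower bounds follow the method of van Trees, as presented by \citet{gill}. Versions of the van Trees inequality for absolute error are known: \citet{chen} obtain one from Efroimovich's entropy inequality. We prove the version we need directly, by inserting a nonlinear test function into the usual integration by parts.

\section{Preliminaries}\label{sec:pre}

At position $t$, an LLM samples a token from a next-token prediction (NTP) distribution $\bP_t$, which is random and hidden from the verifier. From the observed token and its pseudorandom number, the verifier computes a pivotal statistic $Y_t\in[0,1]$. This statistic has a known law $F_0$ if the watermark is absent, and a law $F_{\bP_t}\ll F_0$ if the watermark is intact. No other feature of the watermarking scheme is needed here.

We identify a law with its CDF and write $\EB_F[v]=\int v\,\rd F$. The symbol $\EB$ without a subscript averages over all the randomness. The empirical law of $Y_1,\dots,Y_n$ is $\hF$.

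\section{Proportion Estimation Methods}\label{sec:methods}

This section recalls the model and the estimators of \citep{li}, and then puts the fixed-point estimator in likelihood form.

\subsection{Target Estimand}

\begin{model}\label{model}
There are a proportion $\eps\in[0,1]$ and a filtration $\{\FM_t\}_{t\ge0}$ such that, for $t=1,\dots,n$, the distribution $\bP_t$ is $\FM_{t-1}$-measurable, $Y_t$ is $\FM_t$-measurable, and
\[
Y_t\mid\FM_{t-1}\sim(1-\eps)F_0+\eps F_{\bP_t}.
\]
\end{model}

The averaged laws and density ratios are
\[
\bar F_{\bP}=\frac1n\sum_{t=1}^n\EB[F_{\bP_t}],\quad
\bar F=(1-\eps)F_0+\eps\bar F_{\bP},\quad
\bar g_{\bP}=\frac1n\sum_{t=1}^n\frac{\rd F_{\bP_t}}{\rd F_0},\quad
g=\EB[\bar g_{\bP}]=\frac{\rd\bar F_{\bP}}{\rd F_0}.
\]

\subsection{Estimation Methods}

The verifier holds a nonrandom reference law $\hF_{\bP}\ne F_0$, with density $\hg:[0,1]\to[0,\infty)$ relative to $F_0$. Its calibration error is
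\begin{equation}\label{eq:Delta}
\Delta_g=\EB[D],\qquad\text{where}\quad D=\sup_{x}\frac{|\hg(x)-\bar g_{\bP}(x)|}{\min\{1,\hg(x)\}}\quad\text{and}\quad \frac00:=0.
\end{equation}

\paragraph{The two estimators.}
For a threshold $\delta\in(0,1]$, the refined estimator is
\[
\erfn(\delta)=\frac{F_0(\delta)-\hF(\delta)}{F_0(\delta)-\hF_{\bP}(\delta)}.
\]
For $\emin\in(0,1/2)$, let $\PM$ be the projection onto $\Theta=[\emin,1-\emin]$. The optimal estimator $\eopt$ is a (measurably chosen) fixed point of
\begin{equation}\label{eq:operator}
\hT(b)=\PM\left(\frac{\int\widehat v_b\,(\rd F_0-\rd\hF)}{\int\widehat v_b\,(\rd F_0-\rd\hF_{\bP})}\right),
\qquad \widehat v_b=\frac{1-\hg}{1-b+b\hg},\qquad b\in\Theta.
\end{equation}

\paragraph{Likelihood form.}
Write
\[
h=\hg-1,\qquad p_b=1+bh\quad(b\in[0,1]),\qquad s_b=\frac{h}{p_b}=-\widehat v_b\quad(b\in\Theta).
\]
Thus $p_b$ is the density of $(1-b)F_0+b\hF_{\bP}$ relative to $F_0$, and $s_b=\partial_b\log p_b$ is its score.

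\begin{lem}\label{lem:score}
For $b\in\Theta$, we have $\hT(b)=b$ if and only if
\begin{equation}\label{eq:foc}
(b-a)\,\EB_{\hF}[s_b]\ge0\qquad\text{for all }a\in\Theta.
\end{equation}
Equivalently, $b$ maximizes $\EB_{\hF}[\log p_b]$ over $\Theta$. A fixed point always exists, and it is unique unless $\hg(Y_t)=1$ for every $t$.
\end{lem}

\section{Theoretical Analysis}\label{sec:theory}

We now state the upper and lower bounds. All proofs are in Appendix~\ref{app:proofs}. The separation between the null and the averaged alternative is measured by
\[
\gamma=F_0(\delta)-\bar F_{\bP}(\delta)\qquad\text{and}\qquad
\kappa=\TV(F_0,\bar F_{\bP})=\tfrac12\EB_{F_0}|g-1|.
\]
When $\gamma\neq0$ and $\kappa>0$, respectively, define
\[
[\sigma_n^\star]^2=\frac{\bar F(\delta)(1-\bar F(\delta))}{\gamma^2}
\qquad\text{and}\qquad
[\tau_n^\star]^2=\left[\int\frac{(1-g)^2}{1-\eps+\eps g}\,\rd F_0\right]^{-1},
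\]
with $\tau_n^\star=0$ if the integral is infinite.

\subsection{Accuracy for Refinements}

\begin{theorem}\label{thm:upper}
Under Model~\ref{model}, the following hold for every $n\ge1$ and $\eps\in[0,1]$.
\begin{enumerate}[label=$(\alph*)$]
\item If $\gamma\ne0$, then $\sigma_n^\star\ge\tau_n^\star$. If also $\Delta_g\le|\gamma|/2$, then
\[
\EB|\erfn(\delta)-\eps|\le\frac{\sigma_n^\star}{\sqrt n}+\frac{3\Delta_g}{\gamma^2}.
\]
\item If $\kappa>0$, then for every $\emin\in(0,1/2)$,
\[
\EB|\eopt-\eps|\le\frac{\tau_n^\star}{\sqrt n}+\frac{24\Delta_g}{\kappa^2}+\frac{256}{\kappa^2 n\emin}
+\left(\emin+\frac{2}{\kappa\sqrt n}\right)\one\{\eps\notin\Theta\}.
\]
\end{enumerate}
\end{theorem}

Part $(a)$ is \eqref{eq:old-rfn} with an explicit $o_g(1)$. To read off \eqref{eq:old-opt} from part $(b)$, regard $\kappa$ as a problem constant, as \citep{li} does. If $\sqrt n\,\emin\to\infty$, then $1/(n\emin)=o(1/\sqrt n)$ and $1/\sqrt n=o(\emin)$, which gives the following.

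\begin{cor}\label{cor:main}
If $\kappa$ is bounded away from zero and $\sqrt n\,\emin\to\infty$, then, uniformly in $\eps\in[0,1]$,
\[
\EB|\eopt-\eps|\le\frac{\tau_n^\star+o(1)}{\sqrt n}+O(\Delta_g)+(1+o(1))\,\emin\one\{\eps\notin\Theta\}.
\]
\end{cor}

Both a constant $\emin$ and $\emin=\log n/\sqrt n$ qualify, so all of \citep[Theorem~4.2]{li} follows. The corollary also contains \citep[Remark~4.3]{li}, which allows $\EB_{F_0}[g^{-2}]=\infty$ at the price of taking $\emin=\log n/n^{1/4}$ and assuming $n^{1/4}\Delta_g\to0$. Neither restriction is needed. In particular, $g$ may vanish on a set of positive null probability.

\subsection{Minimax Lower Bounds}

Let $\mathcal M(\eps_0,\bar F_{\bP})$ be the class of processes that satisfy Model~\ref{model} with proportion $\eps_0$ and averaged alternative $\bar F_{\bP}$. For an open interval $\mathcal B(\eps)$ containing $\eps\in[0,1]$ and a class $\mathcal G$ of estimators, put
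\[
\mathcal R(\mathcal G)=\inf_{\widehat\eps\in\mathcal G}\ \sup_{\eps_0\in\mathcal B(\eps)\cap[0,1]}\ \sup_{\mathcal M(\eps_0,\bar F_{\bP})}\EB|\widehat\eps-\eps_0|.
\]

\begin{theorem}\label{thm:lower}
Choose $r\in(0,1/10]$ with $[\eps-r,\eps+r]\subset\mathcal B(\eps)$.
\begin{enumerate}[label=$(\alph*)$]
\item Let $\mathcal G$ consist of the measurable functions of $(\one\{Y_t\le\delta\})_{t\le n}$. If $\gamma\neq0$ and $n\ge540[\sigma_n^\star]^2/r^2$, then $\mathcal R(\mathcal G)\ge\sigma_n^\star/\sqrt{2n}$.
\item Let $\mathcal G$ consist of the measurable functions of $(Y_t)_{t\le n}$. If $\kappa>0$ and $n\ge540[\tau_n^\star]^2/r^2$, then $\mathcal R(\mathcal G)\ge\tau_n^\star/\sqrt{2n}$.
\end{enumerate}
\end{theorem}

This is \citep[Theorem~4.5]{li}, whose proof also takes $n$ sufficiently large. Some such condition is necessary, because the constant estimator $\widehat\eps\equiv\eps$ has risk at most the length of $\mathcal B(\eps)$.

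\section{Discussion}

The weight function in $\eopt$ depends on the data, which suggests that a uniform bound over all candidate weights is required. It is not, because the score at one proportion is an explicit function of the score at any other. This relation transfers the first-order condition to a single nonrandom proportion, where variances can be computed directly.

We make no claim about convergence of the iteration $b\mapsto\hT(b)$, and the estimator does not depend on it. By Lemma~\ref{lem:score}, $\eopt$ can be found by bisection on the nonincreasing function $b\mapsto\EB_{\hF}[s_b]$. The numerical constants in our remainder terms have not been optimized. Finally, $\Delta_g$ is a supremum of relative errors and may be large in practice. Obtaining the same leading term under a weaker measure of calibration is a natural next question.

\appendix

\section{Proofs of Theoretical Analysis}\label{app:proofs}

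\paragraph{Notations.}
Let $G=(1-\eps)F_0+\eps\hF_{\bP}$ be the working mixture at the true proportion. Relative to $F_0$, it has density $p_\eps$, while $\bar F$ has density $q=1-\eps+\eps g$. Since $g=\EB[\bar g_{\bP}]$ and $\min\{1,\hg\}\le p_b$ for every $b\in[0,1]$, definition \eqref{eq:Delta} gives, when $\Delta_g<\infty$,
\begin{equation}\label{eq:close}
|q-p_\eps|\le|g-\hg|\le\Delta_g\,p_\eps.
\end{equation}
For a bounded nonrandom function $v$, put
\[
M(v)=\frac1n\sum_{t=1}^n\bigl(v(Y_t)-\EB[v(Y_t)\mid\FM_{t-1}]\bigr).
\]

\subsection{Proof of Lemma~\ref{lem:score}}

\begin{proof}
Let $b\in\Theta$. Since $h\ge-1$, we have $-1/(1-b)\le s_b\le1/b$, and so $|s_b|\le1/\emin$. Hence $I_b:=\EB_{F_0}[hs_b]$ is finite, and it is positive because $\hF_{\bP}\neq F_0$. From $p_c=p_b+(c-b)h$ and $\EB_{F_0}[h]=0$ we get
\begin{equation}\label{eq:mean}
\EB_{F_0}[s_b\,p_c]=(c-b)I_b\qquad\text{for all }c\in[0,1].
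\end{equation}
Taking $c=0$ and $c=1$ shows that the ratio in \eqref{eq:operator} has numerator $bI_b+\EB_{\hF}[s_b]$ and denominator $I_b$. Therefore
\[
\hT(b)=\PM\bigl(b+\EB_{\hF}[s_b]/I_b\bigr),
\]
which equals $b$ exactly when \eqref{eq:foc} holds. This is also the first-order condition for maximizing the smooth concave function $b\mapsto\EB_{\hF}[\log p_b]$ on the compact interval $\Theta$. That function is strictly concave unless every $h(Y_t)$ is zero.
\end{proof}

\subsection{Analysis for the Refined Estimator}

The next lemma is the only place where the upper bounds use the dependence structure of the data.

\begin{lem}\label{lem:average}
If $\Delta_g<\infty$, then for every bounded nonrandom $v$,
\[
\bigl|\EB_{\hF}[v]-\EB_G[v]\bigr|\le|M(v)|+D\,\EB_{F_0}\bigl[|v|\min\{1,\hg\}\bigr]
\qquad\text{and}\qquad
\EB[M(v)^2]\le\frac{\Var_{\bar F}(v)}n.
\]
\end{lem}

\begin{proof}
Model~\ref{model} gives $\EB_{\hF}[v]=M(v)+\EB_G[v]+\eps\,\EB_{F_0}[v(\bar g_{\bP}-\hg)]$, so the first claim follows from \eqref{eq:Delta}. Martingale differences are orthogonal, and a conditional mean is the best predictor in mean square. Thus
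\[
\EB[M(v)^2]\le\frac1{n^2}\sum_{t=1}^n\EB\bigl[(v(Y_t)-\EB_{\bar F}[v])^2\bigr]=\frac{\Var_{\bar F}(v)}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}$(a)$]
Let $v(x)=\one\{x\le\delta\}$, so that $\Var_{\bar F}(v)=\gamma^2[\sigma_n^\star]^2$. If $\tau_n^\star>0$, then $q>0$ almost everywhere under $F_0$, and the Cauchy--Schwarz inequality gives
\[
|\gamma|=\left|\EB_{F_0}\!\left[(v-\bar F(\delta))\sqrt q\cdot\frac{g-1}{\sqrt q}\right]\right|\le\frac{|\gamma|\,\sigma_n^\star}{\tau_n^\star}.
\]
Hence $\sigma_n^\star\ge\tau_n^\star$ in all cases.

Next let $\widehat\gamma=F_0(\delta)-\hF_{\bP}(\delta)$. Then $\widehat\gamma\,(\erfn(\delta)-\eps)=\EB_G[v]-\EB_{\hF}[v]$, and $|\widehat\gamma|\ge|\gamma|-\Delta_g$ by \eqref{eq:close}. By Lemma~\ref{lem:average},
\[
\EB|\erfn(\delta)-\eps|\le\frac{|\gamma|\sigma_n^\star/\sqrt n+\Delta_g}{|\gamma|-\Delta_g}
=\frac{\sigma_n^\star}{\sqrt n}+\Delta_g\,\frac{1+\sigma_n^\star/\sqrt n}{|\gamma|-\Delta_g}.
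\]
The claim follows from $1+\sigma_n^\star\le3/(2|\gamma|)$ and $|\gamma|-\Delta_g\ge|\gamma|/2$.
\end{proof}

\subsection{Analysis for the Optimal Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}$(b)$]
The error never exceeds one, so we may assume $\Delta_g\le\kappa/2\le1/2$. By \eqref{eq:close}, the distance $\hk:=\frac12\EB_{F_0}|h|$ then satisfies $3\kappa/4\le\hk\le1$. Put
\[
a=\PM(\eps),\qquad d=\eopt-a,\qquad s=s_a,\qquad J=\EB_G[s^2].
\]
Of these, only $d$ is random, and $|d|\le1$. The proof uses the three functions $s$, $|s|$ and $\emin s^2$, each at most $|s|$ in absolute value. Let $R$ be the largest value of $|\EB_{\hF}[v]-\EB_G[v]|$ over these three, and let $R_1\le R$ be the value for $v=s$.

We need two facts about $G$:
\begin{equation}\label{eq:facts}
d\,\EB_G[s]\le0\qquad\text{and}\qquad\sqrt J\ge\EB_G|s|\ge\hk.
\end{equation}
For the first, \eqref{eq:mean} gives $\EB_G[s]=(\eps-a)I_a$, and $d(\eps-a)\le0$ because $a$ is the projection of $\eps$ onto $\Theta$. For the second, write $\EB_G|s|=\EB_{F_0}[|h|\,p_\eps/p_a]$. We have $p_\eps\ge p_a$ on at least one of the sets $\{h>0\}$ and $\{h<0\}$, and $|h|$ integrates to $\hk$ on each.

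\paragraph{Step 1: Transfer the first-order condition to $a$.}
We have $1+ds=p_{\eopt}/p_a>0$ and
\[
s_{\eopt}=\frac{s}{1+ds}=s-d\,\frac{s^2}{1+ds}.
\]
Let $Q=\EB_{\hF}[s^2/(1+ds)]$. Then \eqref{eq:foc} and \eqref{eq:facts} give
\begin{equation}\label{eq:basic}
d^2Q\le d\,\EB_{\hF}[s]\le|d|R_1,\qquad\text{and hence}\qquad|d|\,Q\le R_1.
\end{equation}

\paragraph{Step 2: Bound $Q$ from below in two ways.}
By the inequality of arithmetic and geometric means, $s^2/(1+ds)\ge2\hk|s|-\hk^2(1+ds)$. Average this over $\hF$, using $\EB_{\hF}|s|\ge\hk-R$ from \eqref{eq:facts} and $d\,\EB_{\hF}[s]\le R$ from \eqref{eq:basic}. The result is $Q\ge\hk^2-3R$. With \eqref{eq:basic} and $|d|\le1$, we obtain the crude bound
\begin{equation}\label{eq:crude}
|d|\le4R/\hk^2.
\end{equation}
On the other hand, $1+ds\le1+|d|/\emin$, so $(1+|d|/\emin)\,Q\ge\EB_{\hF}[s^2]\ge J-R/\emin$. Multiplying by $|d|$ and applying \eqref{eq:basic} and then \eqref{eq:crude} gives the sharp bound
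\begin{equation}\label{eq:sharp}
J|d|\le R_1+\frac{2|d|R}{\emin}\le R_1+\frac{8R^2}{\hk^2\emin}.
\end{equation}

\paragraph{Step 3: Take expectations.}
Let $N$ be the largest value of $|M(v)|$ over the three functions. Each of them satisfies $|v|\min\{1,\hg\}\le|s|\,p_a=|h|$ and, by \eqref{eq:close}, $\EB_{\bar F}[v^2]\le(1+\Delta_g)J$. Lemma~\ref{lem:average} therefore yields
\[
R_1\le|M(s)|+2\hk D,\qquad R\le N+2\hk D,\qquad \EB[M(v)^2]\le(1+\Delta_g)J/n,
\]
and in particular $\EB[N^2]\le3(1+\Delta_g)J/n$. If $N\le2\hk D$, then \eqref{eq:crude} gives $|d|\le16D/\hk$. Otherwise $R\le2N$, and we use \eqref{eq:sharp} with $J\ge\hk^2$. In both cases
\[
|d|\le\frac{|M(s)|}{J}+\frac{16D}{\hk}+\frac{32N^2}{\hk^2\emin J}.
\]
Since $\hk\ge3\kappa/4$ and $\Delta_g\le1/2$, it follows that
\begin{equation}\label{eq:risk}
\EB|d|\le\sqrt{\frac{1+\Delta_g}{nJ}}+\frac{64\Delta_g}{3\kappa}+\frac{256}{\kappa^2n\emin}.
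\end{equation}

\paragraph{Step 4: Identify the leading term.}
If $\eps\notin\Theta$, then $|\eopt-\eps|\le|d|+\emin$, and the first term of \eqref{eq:risk} is at most $2/(\kappa\sqrt n)$ by \eqref{eq:facts}. This proves the claim in that case.

If $\eps\in\Theta$, then $d=\eopt-\eps$ and $J=\EB_{F_0}[h^2/p_\eps]$. By \eqref{eq:close}, $q\ge(1-\Delta_g)p_\eps$ and $|g-1|\le|h|+\Delta_gp_\eps$. The triangle inequality in $L^2(F_0)$ gives
\[
\frac{\sqrt{1-\Delta_g}}{\tau_n^\star}\le\left\|\frac{g-1}{\sqrt{p_\eps}}\right\|_{L^2(F_0)}\le\sqrt J+\Delta_g\le\sqrt J\left(1+\frac{\Delta_g}{\hk}\right).
\]
Also, $2\kappa\le1/\tau_n^\star$ by Cauchy--Schwarz, and $\sqrt{(1+x)/(1-x)}\le1+2x$ for $0\le x\le1/2$. Thus
\[
\sqrt{\frac{1+\Delta_g}{J}}\le\tau_n^\star(1+2\Delta_g)\left(1+\frac{\Delta_g}{\hk}\right)
\le\tau_n^\star\left(1+\frac{4\Delta_g}{\hk}\right)\le\tau_n^\star+\frac{8\Delta_g}{3\kappa^2}.
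\]
Substituting into \eqref{eq:risk} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Draw the NTP distributions independently from the average of the laws of $\bP_1,\dots,\bP_n$. For each proportion $b$, this gives a member of $\mathcal M(b,\bar F_{\bP})$ whose pivotal statistics are i.i.d.\ from $(1-b)F_0+b\bar F_{\bP}$. Let $X_t=\one\{Y_t\le\delta\}$ in part $(a)$ and $X_t=Y_t$ in part $(b)$. In either case, $X_t$ has a density $f_b=(1-b)f_0+bf_1$ relative to a measure $\nu$, which we restrict to $\{f_0+f_1>0\}$. The Fisher information
\[
\mathcal I(b)=\int\frac{(f_1-f_0)^2}{f_b}\,\rd\nu
\]
at $b=\eps$ equals $[\sigma_n^\star]^{-2}$ in part $(a)$ and $[\tau_n^\star]^{-2}$ in part $(b)$. We may assume it is finite, since otherwise the claimed bound is zero. We may also assume that $\widehat\eps$ takes values in $[0,1]$.

\paragraph{Step 1: Choose a prior.}
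Let the proportion be $\theta=(1-r)\eps+rU$, where $U$ has density $30u^2(1-u)^2$ on $(0,1)$. Then $\theta\in\mathcal B(\eps)\cap(0,1)$, and its density $\lambda$ satisfies $\int(\lambda')^2/\lambda=40/r^2$. Moreover $f_\theta\ge(1-r)f_\eps$, so $\mathcal I(\theta)\le\frac{10}9\mathcal I(\eps)$.

Let $\pi(b,x)=\lambda(b)\prod_tf_b(x_t)$ be the joint density, and let $L=\partial_b\log\pi(\theta,X)$. Given $\theta$, the terms $(f_1-f_0)(X_t)/f_\theta(X_t)$ are independent and centered. Since $n\mathcal I(\eps)\ge540/r^2$,
\begin{equation}\label{eq:info}
\EB[L^2]=\frac{40}{r^2}+n\,\EB[\mathcal I(\theta)]\le\left(\frac2{27}+\frac{10}9\right)n\mathcal I(\eps)=\frac{32}{27}\,n\mathcal I(\eps).
\end{equation}

\paragraph{Step 2: Integrate by parts.}
The function $\phi(z)=z/\sqrt{1+|z|}$ is continuously differentiable, with $\phi'(z)=(1+|z|/2)(1+|z|)^{-3/2}\ge1/(1+|z|)$. Hence
\begin{equation}\label{eq:phi}
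\phi'(z)-\phi(z)^2\ge\frac{1-z^2}{1+|z|}=1-|z|.
\end{equation}
Put $c=2/\sqrt{3\,\EB[L^2]}$ and $Z=(\widehat\eps-\theta)/c$. For each $x$, the function $b\mapsto\pi(b,x)$ is a polynomial on the support of $\lambda$ and vanishes at both endpoints. Integration by parts in $b$ therefore gives
\[
\EB[\phi'(Z)]=\EB[\phi(Z)\,cL]\le\EB[\phi(Z)^2]+\frac{c^2}4\EB[L^2]=\EB[\phi(Z)^2]+\frac13.
\]
All integrals converge absolutely, because $Z$ is bounded and $L$ is square integrable. By \eqref{eq:phi}, $\EB|Z|\ge2/3$. Together with \eqref{eq:info}, this shows that
\[
\EB|\widehat\eps-\theta|\ge\frac{2c}3=\frac4{\sqrt{27\,\EB[L^2]}}\ge\frac1{\sqrt{2n\mathcal I(\eps)}}.
\]
The worst-case risk is at least this Bayes risk, which proves both parts.
\end{proof}

\end{document}
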